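\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{On the Power of Sampled Features\\ and the Limitations of Unaligned Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features cannot efficiently approximate a single ReLU neuron under Gaussian inputs. The known proofs need either features that are independent of the target, or a bound on the weights. We drop both assumptions, and ask what a one-hidden-layer ReLU network can do if we only know that each of its neurons has alignment (absolute cosine) at most $\rho$ with the target. For networks without biases we find the exact exponents: for even $k\ge2$, capturing the degree-$k$ part of the target takes $\rho^{-(2k-3)+o(1)}$ neurons. With or without biases, error $\epsilon$ requires width exponential in $\epsilon^{-4/3}$ for every fixed $\rho<1$. The exact exponents come from a dimension-free inequality that limits cancellation among arbitrarily close neurons. This inequality has two further consequences for bias-free networks. First, on any Lipschitz target and up to any fixed excess error, the best network of width $r$ is matched by $r^{1+o(1)}$ independent samples from a suitable distribution of neurons. Second, multiplying two $n\times n$ matrices to constant relative error takes $n^{3-o(1)}$ ReLU neurons, whatever the weights, although smooth activations can implement fast matrix multiplication.
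\end{abstract}

\section{Introduction}

Many guarantees for training wide neural networks rest on showing that the hidden layer hardly moves, so that the network behaves like a linear predictor over random features. Yehudai and Shamir \cite{YS} showed that this cannot explain even the learning of a single ReLU neuron. Under standard Gaussian inputs in $\reals^d$, approximating it to inverse-polynomial accuracy takes exponentially many random features or exponentially large weights. They conjectured that large weights do not help, and this was later confirmed \cite{KMS,WL}.

A common reading of these results is that a network succeeds only if its neurons turn towards the target. However, that is not what they prove. Without a bound on the weights, they use the fact that the features are chosen \emph{independently} of the target, and this stops being true after one gradient step, however small. They leave open that a first layer could be arranged, with knowledge of the target, so that large weights cancel and produce the target although no neuron resembles it. With smooth activations this really happens (Remark \ref{rem:smooth}).

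In this paper we ask how much alignment a ReLU network needs. Consider
\begin{equation}\label{eq:net}
N(x)=\sum_{i=1}^r u_i[w_i\cdot x]_+,\qquad |w_i|=1,
\end{equation}
and a target $f^*(x)=[w^*\cdot x]_+$ with $|w^*|=1$. Suppose that $|w_i\cdot w^*|\le\rho$ for all $i$. Apart from this, all the parameters are arbitrary and may depend on $w^*$. We show that as $\rho\to0$ and $d\to\infty$, the best possible error is a staircase function of $\log r/\log(1/\rho)$. For each even $k\ge2$, the degree-$k$ Hermite component of $f^*$ becomes available at
\[
r=\rho^{-(2k-3)+o(1)} .
\]
Polynomially many random neurons have alignment $d^{-1/2+o(1)}$. At this alignment, the best possible first layer therefore reaches degree $k$ with $d^{k-3/2}$ neurons. This should be compared with $d^k$ for random features and $d^{k-1}$ for tangent features \cite{GMMM}. No training method can do better without increasing the alignment by a polynomial factor.

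The lower bound follows from a general inequality, which also gives a positive result on random features. Once their distribution may depend on the target, sampling them independently costs almost nothing. Up to any fixed excess error on a Lipschitz target, every network \eqref{eq:net} is matched by $r^{1+o(1)}$ independent neurons, whose output weights have equal magnitudes summing to $r^{1/2+o(1)}$. Thus the classical sampling argument of Maurey and Barron is nearly optimal for \emph{each} target, and not only in the worst case. For networks with many outputs, the inequality shows that the schoolbook algorithm is essentially the best way to multiply matrices with a bias-free ReLU layer.

Our sharp results are for networks without biases, and we show that biases do change the staircase. With biases we locate its $k$-th step only up to a constant factor in the exponent. This suffices to conclude that any network of moderate width which approximates $f^*$ well must contain a neuron nearly parallel to $w^*$.

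\subsection*{Related Work}

\textbf{Lower Bounds for Random Features.} Kamath, Montasser and Srebro \cite{KMS} removed the weight bound from \cite{YS} by a dimension argument, and Wu and Long \cite{WL} obtained sharp spectral bounds for a single neuron on the sphere. Ghorbani et al.\ \cite{GMMM} found the staircases for random and tangent features quoted above, on the sphere and under conditions on the activation. In all these works the features are independent of the target. The alignment created by a gradient step was studied in \cite{Ba,DLS,Moniri}. In particular, Moniri et al.\ \cite{Moniri} found that polynomial features appear degree by degree as the step size grows. Those papers analyze specific first layers, whereas our bounds hold for all first layers.

\textbf{Width Versus Weights.} A network with small weights can be made narrow by sampling \cite{Pisier,Barron}. This transfers lower bounds on width to lower bounds on norm, as in \cite{Parkinson}. In the other direction, Vardi and Shamir \cite{VS} showed that weights can be made polynomial at the cost of polynomially larger width and of increasing the depth from $k$ to $3k+3$. Their setting is much more general than ours, but Theorem \ref{thm:sampling} keeps the depth, nearly keeps the width, and has the optimal exponent. Shmalo \cite{Shmalo} bounds the coefficients of a ReLU network by its Lipschitz constant, using the fact that distinct kinks cannot cancel. We control only the $L^2$ norm of the network, which does not bound its coefficients.

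\textbf{Techniques.} Our main proof combines Whitney's method of patching Taylor polynomials \cite{Whitney} with random projection to a constant dimension \cite{JL,Matousek}. The connection between ReLU features and Sobolev norms is well known (e.g., \cite{Bach}), and inequalities between kernel norms and transport distances were studied in \cite{VG}. Divided differences of neurons are a standard tool (e.g., \cite{Mhaskar}).

\subsection*{Notation}

Throughout, $d\ge2$ and $x$ is a standard Gaussian in $\reals^d$. We write $|\cdot|$ for the Euclidean (or Frobenius) norm, $\inner{f,g}=\E[f(x)\cdot g(x)]$ and $\norm{f}^2=\inner{f,f}$. We denote by $\varphi$ the standard Gaussian density on $\reals$ and by $h_k$ the orthonormal Hermite polynomials. For unit vectors $w,w'$, the inner product $\inner{h_k(w\cdot x),h_l(w'\cdot x)}$ equals $(w\cdot w')^k$ if $k=l$, and $0$ otherwise. The ReLU has the expansion $[t]_+=\sum_k c_kh_k(t)$, where
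\begin{equation}\label{eq:coef}
c_1=\tfrac12,\qquad c_k=0\ \text{ for odd }k\ge3,\qquad c_k^2=\Theta\big((k+1)^{-5/2}\big)\ \text{ for even }k .
\end{equation}
Positive constants $c,C$ may change from line to line and depend only on their subscripts. No constant depends on $d$.

\section{Analysis of Networks with Unrestricted Weights}\label{sec:key}

To prove that $N$ is far from a target, one looks for a function $h$ that correlates with the target but not with $N$. Writing $F(w)=\inner{h,[w\cdot x]_+}$, we have $\inner{h,N}=\sum_i u_iF(w_i)$. Bounding this sum by the triangle inequality is what introduces the factor $r\max_i|u_i|$ in \cite{YS}.

If the neurons were orthogonal, Cauchy--Schwarz would give $\inner{h,N}^2\le2\norm{N}^2\sum_iF(w_i)^2$, in which the weights do not appear. The next theorem says that nearly the same bound holds for arbitrary neurons, provided we control slightly more than $3/2$ derivatives of $F$. We allow $q$ outputs.

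\begin{theorem}\label{thm:key}
Let $\alpha\in(0,\frac12]$, and let $N$ be as in \eqref{eq:net} with $u_i\in\reals^q$. Let $F$ be an even $\reals^q$-valued $C^1$ function on a neighborhood of the unit ball. Suppose that the numbers $M_1,\dots,M_r$ satisfy
\begin{enumerate}
\item $|F(w_i)|+\op{DF(w_i)}\le M_i$ for every $i$;
\item $\op{DF(\theta)-DF(w_i)}\le(M_i+M_j)\,|\theta-w_i|^{1/2+\alpha}$ for all $i,j$ and all $\theta$ on the segments from $w_i$ to $\pm w_j$.
\end{enumerate}
Then
\[
\Big(\sum_{i=1}^r u_i\cdot F(w_i)\Big)^2\le C_\alpha\, r^\alpha\,\mathcal M\,\norm{N}^2,
\qquad\text{where}\quad \mathcal M=\min\Big\{q\sum_iM_i^2,\ r\max_iM_i^2\Big\}.
\]
\end{theorem}

The neurons are not assumed to be separated. The proof is in Appendix \ref{app:key}, and goes as follows. We view the network as a signed measure with atoms at $\pm w_i$, and project it at random to a large constant dimension $m$. The projection shrinks distances by a factor of at most $r^{O(1/m)}$, and $\norm{N}$ controls a negative Sobolev norm of the projected measure. We then write $F$, on the atoms only, as a sum of smooth bumps at dyadic scales. A bump of height $1$ and radius $\ell$ has Sobolev norm about $\ell^{-3/2}$, which explains the required smoothness. At each scale there are $O(r)$ bumps with bounded overlap, so their norms add in squares.

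\begin{remark}
The tangent feature $(a\cdot x)\one_{w\cdot x>0}$ is the $L^2$ limit of $\eta^{-1}([(w+\eta a)\cdot x]_+-[w\cdot x]_+)$ as $\eta\to0$. Since we never restrict the weights, all our lower bounds apply, with $2r$ in place of $r$, to sums of $r$ such features. These are the features of the coupling method discussed in \cite[Section 2.1]{YS}.
\end{remark}

\section{Sampled Features Compete with Every Network}\label{sec:power}

For $f:\reals^d\to\reals$, let $e_r(f)$ be the infimum of $\norm{N-f}$ over all networks \eqref{eq:net} with $r$ neurons.

\begin{theorem}\label{thm:sampling}
Let $\alpha\in(0,\frac12]$, $\delta\in(0,1)$ and $r\ge1$, and set $W=C_\alpha r^{1/2+\alpha}\delta^{-6}$. For every $f$ with $\norm{f}\le1$ and $\norm{\nabla f}\le1$, there is a distribution over pairs $(s,w)$ of a sign and a unit vector, such that $m$ independent samples from it satisfy
\[
\E\,\Big\|\frac Wm\sum_{i=1}^m s_i[w_i\cdot x]_+-f\Big\|\le e_r(f)+\delta+\frac{W}{\sqrt m}.
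\]
In particular, $m=O_\alpha(r^{1+2\alpha}\delta^{-14})$ samples give expected error at most $e_r(f)+2\delta$.
\end{theorem}

Conversely, by sampling, a network with $\sum_i|u_i|\le W$ is within $\delta$ of one with $\lceil W^2/\delta^2\rceil$ neurons. So, up to the slack $\delta$ and the factors above, the width that a target requires is the square of the total weight that it requires. We have not optimized the dependence on $\delta$.

\begin{remark}
The exponent $1/2$ cannot be lowered. For even $r\le d$, let $f=r^{-1/2}\sum_{i\le r}(-1)^i|x_i|$, which satisfies the assumptions and has $e_{2r}(f)=0$. The unit-norm function $h=r^{-1/2}\sum_{i\le r}(-1)^ih_2(x_i)$ has $\inner{h,f}=2c_2=1/\sqrt\pi$, while $|\inner{h,[w\cdot x]_+}|\le c_2/\sqrt r$ for all unit $w$. Hence error $1/4$ requires $\sum_i|u_i|\ge\sqrt r$.
\end{remark}

The proof has three steps. We first use duality to find a function that is nearly uncorrelated with every neuron. We then smooth it so that Theorem \ref{thm:key} applies. Finally, we conclude that it is nearly uncorrelated with the best network of width $r$.

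\subsubsection*{Step 1: A Residual that is Uncorrelated with Every Neuron}

Let $\mathcal C$ be the convex hull of the functions $\pm W[w\cdot x]_+$ with $|w|=1$. Suppose that $\operatorname{dist}(f,\mathcal C)>0$. Let $g$ be the projection of $f$ on the closure of $\mathcal C$, and let $h=(f-g)/\norm{f-g}$. Since $g$ maximizes $\inner{h,\cdot}$ over this closure,
\[
\operatorname{dist}(f,\mathcal C)=\inner{h,f}-W\sup_{|w|=1}|\inner{h,[w\cdot x]_+}| .
\]
As $\inner{h,f}\le1$, it follows that
\begin{equation}\label{eq:dual}
\operatorname{dist}(f,\mathcal C)\le\inner{h,f},\qquad \sup_{|w|=1}|\inner{h,[w\cdot x]_+}|\le 1/W .
\end{equation}

\subsubsection*{Step 2: Smoothing Makes the Derivatives Small}

The next lemma is proved in Appendix \ref{app:smooth}, by harmonic extension in the variable $w$.

\begin{lemma}\label{lem:smooth}
For each $\delta\in(0,1)$ there is a linear operator $T$ on Gaussian $L^2$, with $\norm{Tf}\le\norm{f}$ and $\norm{f-Tf}\le\delta\norm{\nabla f}$, that has the following property. If $W\ge1$, $\norm{h}=1$ and $h$ satisfies the second inequality in \eqref{eq:dual}, then for all unit $w$,
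\[
\inner{h,T[w\cdot x]_+}=v\cdot w+F(w).
\]
Here $|v|\le1/W$, and $F$ is even and smooth near the unit ball. For every integer $p\ge3$, the function $F$ and its first two derivatives are bounded on the unit ball by $C_p\delta^{-4}W^{-1+2/p}$ in operator norm.
\end{lemma}

\subsubsection*{Step 3: Combining the Steps}

\begin{proof}[Proof of Theorem \ref{thm:sampling}]
Let $N$ have $r$ neurons and satisfy $\norm{N-f}\le\norm{f}$, so that $\norm{N}\le2$. We claim that $\operatorname{dist}(f,\mathcal C)\le\norm{N-f}+2\delta$. We may assume that the distance is positive, and take $h$ from Step 1.

The degree-one component of $N$ is $\frac12\sum_iu_iw_i\cdot x$, so $|\sum_iu_iw_i|\le4$. By Lemma \ref{lem:smooth} and Theorem \ref{thm:key}, with all $M_i$ equal to $C_p\delta^{-4}W^{-1+2/p}$,
\[
|\inner{h,TN}|\le\frac4W+\Big|\sum_iu_iF(w_i)\Big|\le C_{\alpha,p}\,r^{(1+\alpha)/2}\delta^{-4}W^{-1+2/p}.
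\]
Choose $p\ge12$ with $(\frac12+\alpha)(1-\frac2p)\ge\frac{1+\alpha}2$. If the constant in the definition of $W$ is large enough, the right side is at most $\delta$. The claim now follows from \eqref{eq:dual}, since
\[
\inner{h,f}=\inner{h,f-Tf}+\inner{h,T(f-N)}+\inner{h,TN}\le\norm{f-N}+2\delta .
\]

Hence some $g\in\mathcal C$ has $\norm{g-f}\le e_r(f)+3\delta$. This $g$ is the mean of $Ws[w\cdot x]_+$ under some distribution over $(s,w)$. The average of $m$ independent samples has expected squared distance at most $W^2/m$ from $g$. Replacing $\delta$ by $\delta/3$ completes the proof.
\end{proof}

\section{Limitations of Unaligned Features}\label{sec:limits}

We now restrict the directions of the neurons. Fix a unit vector $w^*$, and let $f^*(x)=[w^*\cdot x]_+$. We say that a network has \emph{alignment at most $\rho$} if $|w_i\cdot w^*|\le\rho$ for all $i$, where the $w_i$ are scaled to be unit vectors.

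\subsection{Warm up: Counting Kinks}

Write $x=y+tw^*$ with $y\perp w^*$, and fix $L>0$. Neuron $i$ has a kink on the segment $|t|\le L$ only if $|w_i\cdot y|\le\rho L$, which has probability $O(\rho L)$. If $r\rho\to0$, then $N$ is affine on this segment for all but a vanishing fraction of the $y$'s. Taking $L$ large, we see that $N$ is asymptotically no better than the best affine predictor.

This explains the first step of the staircase, at $r=\rho^{-1}$. Beyond it, a typical segment contains many kinks, and restricting to one segment at a time no longer shows any obstruction.

\subsection{Networks Without Biases}

We first bound how much a network can correlate with a polynomial on a given subspace, in terms of the alignments of its individual neurons.

\begin{theorem}\label{thm:budget}
Let $U$ be any subspace of $\reals^d$, with orthogonal projection $P_U$. Let $k\ge2$, and let $h$ be a unit-norm linear combination of Hermite polynomials of degree exactly $k$ in $P_Ux$. For every $\alpha\in(0,\frac12]$ and every scalar network \eqref{eq:net},
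\[
\inner{N,h}^2\le C_\alpha\,k^{3/2}\,r^\alpha\,\norm{N}^2\sum_{i=1}^r|P_Uw_i|^{2k-3-\alpha}.
\]
\end{theorem}

\begin{proof}
There is a symmetric tensor $H\in U^{\otimes k}$ with $|H|=1$ such that $\inner{h,h_k(w\cdot x)}=F(w):=H\cdot w^{\otimes k}$ for unit $w$. Hence $\inner{N,h}=c_k\sum_iu_iF(w_i)$. This vanishes for odd $k$, so assume that $k$ is even. For $l\le2$ we have $\op{D^lF(\theta)}\le k^l|P_U\theta|^{k-l}$.

Let $a_i=|P_Uw_i|$ and $M_i=2k^2a_i^{k-3/2-\alpha/2}$. The first condition of Theorem \ref{thm:key} holds because $a_i\le1$. On the segments from $w_i$ to $\pm w_j$ we have $|P_U\theta|\le a:=\max\{a_i,a_j\}$. So, with $t=|\theta-w_i|$,
\[
\op{DF(\theta)-DF(w_i)}\le2k^2a^{k-2}\min\{a,t\}\le 2k^2a^{k-3/2-\alpha/2}\,t^{1/2+\alpha/2}.
\]
This is the second condition, with $\alpha/2$ in place of $\alpha$. The result follows from Theorem \ref{thm:key} and \eqref{eq:coef}.
\end{proof}

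Let $\mathcal E(r,\rho,d)$ be the infimum of $\norm{N-f^*}^2$ over networks \eqref{eq:net} on $\reals^d$ with $r$ neurons and alignment at most $\rho$. The following is our main result.

\begin{theorem}\label{thm:stair}
Fix $\beta>0$ with $\beta\notin\{1,5,9,\dots\}$. Suppose that $\rho\to0$ and $d\to\infty$, at any relative rate, and that $r=\rho^{-\beta+o(1)}$. Then
\[
\mathcal E(r,\rho,d)\ \longrightarrow\sum_{k:\ 2k-3>\beta}c_k^2 .
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
It suffices to consider networks with $\norm{N}\le2$. Fix $k$ with $2k-3>\beta$, and choose $\alpha$ so that $(1+\alpha)\beta<2k-3-\alpha$. By Theorem \ref{thm:budget},
\[
\inner{N,h_k(w^*\cdot x)}^2\le C_{\alpha,k}\,r^{1+\alpha}\rho^{2k-3-\alpha}\to0,
\]
uniformly over these networks. On the other hand, $\inner{f^*,h_k(w^*\cdot x)}=c_k$. Apply Bessel's inequality to $N-f^*$ with any finite set of such $k$, and then let this set grow.
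\end{proof}

The matching construction is in Appendix \ref{app:upper}, and shows where the exponent comes from. Pick a random direction orthogonal to $w^*$, tilt it towards $w^*$ in steps of size $\tau\approx\rho$, and take the $k$-th divided difference of the resulting neurons. Its mean is close to a multiple of $(w^*\cdot x)^k$. Its weights are of order $\tau^{-k}$, but they cancel except on a wedge of probability about $\tau$, where the function is of order $\tau^{1-k}$. The variance is thus of order $\tau^{3-2k}$, and this is the number of samples we need.

\subsection{Networks with Biases}

Biases make the steps of the staircase come earlier, but they do not remove the need for alignment.

\begin{theorem}\label{thm:bias}
Let $N(x)=\sum_{i=1}^ru_i[w_i\cdot x+b_i]_+$ have alignment at most $\rho\in(0,1]$, with $|w_i|=1$ and arbitrary $u_i,b_i\in\reals$. For every $k\ge2$,
\begin{equation}\label{eq:bias}
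|\inner{N,h_k(w^*\cdot x)}|\le C\,r^8k^{9/2}\rho^{k-2}\norm{N}.
\end{equation}
Consequently, if $\norm{N-f^*}\le\epsilon$ for some $0<\epsilon\le c$, then $r\ge c\,\epsilon\,\rho^{-c\,\epsilon^{-4/3}}$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:bias} is proved in Appendix \ref{app:bias}. By \eqref{eq:coef}, for small $\epsilon$ there is an integer $K=\Theta(\epsilon^{-4/3})$, $K\ge4$, with $\sum_{k=K}^{2K}c_k^2\ge4\epsilon^2$. Bessel's inequality and $\norm{N}\le2$ give
\[
\epsilon\le\Big(\sum_{k=K}^{2K}\inner{N,h_k(w^*\cdot x)}^2\Big)^{1/2}\le Cr^8K^5\rho^{K-2}.
\]
Hence $r^8\ge c\,\epsilon^{23/3}\rho^{-K/2}$, which implies the stated bound.
\end{proof}

In the normalization of \cite{YS}, the target has weight norm $d^3$ and the squared error is $1/50$, so $\epsilon=\Theta(d^{-3})$. Any network with at most $e^d$ neurons that attains this error, however it was trained, must then contain a neuron at angle $O(d^{-3/2})$ from $w^*$ or $-w^*$.

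\begin{proposition}\label{prop:biasupper}
Fix $K\ge1$ and $\beta>K/2$. For every $d\ge2$, as $\rho\to0$, there are networks with biases, at most $\rho^{-\beta}$ neurons and alignment at most $\rho$, for which $\norm{N-f^*}^2\to\sum_{k>K}c_k^2$.
\end{proposition}

The proof is in Appendix \ref{app:upper}. Since $k/2<2k-3$ for $k>2$, Theorems \ref{thm:budget} and \ref{thm:stair} are false with biases. For even $k\ge4$, we know only that the exponent of the $k$-th step lies between $\max\{1,(k-2)/8\}$ and $k/2$. (The lower bound $1$ is the warm-up argument, which allows biases.) We leave its exact value open.

\begin{remark}\label{rem:smooth}
The kink of the ReLU is essential. Take a smooth non-polynomial activation whose derivatives grow at most polynomially. By divided differences, every univariate polynomial of degree $K$ is an $L^2$ limit of networks with $O(K^2)$ neurons with biases (cf.\ \cite{Mhaskar}). Identity \eqref{eq:ridge} below then gives squared error arbitrarily close to $\sum_{k>K}c_k^2$ with $O(K^3)$ neurons, for \emph{every} $\rho>0$.
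\end{remark}

\subsection{Many Outputs and Matrix Multiplication}

For some targets every neuron is poorly correlated with the target, and Theorem \ref{thm:key} gives a lower bound with no restriction on directions. Let $x=(X,Y)$ be a pair of independent standard Gaussian $n\times n$ matrices. The target is their product $XY$, for which $\norm{XY}^2=n^3$.

\begin{theorem}\label{thm:mm}
Let $\alpha\in(0,\frac12]$ and $\eta\in(0,1)$. If a network \eqref{eq:net} with $u_i\in\reals^{n\times n}$ satisfies $\norm{N-XY}^2\le(1-\eta)n^3$, then
\[
r\ge c_\alpha(\eta n^3)^{1/(1+\alpha)} .
\]
Conversely, $4n^3$ neurons suffice for $\norm{N-XY}^2\le n^3/8$.
\end{theorem}

\begin{proof}
Write $w=(A,B)$ and let $F(w)=AB$. For unit $w$ and distinct coordinates $a,b$, Gaussian integration by parts gives $\E[x_ax_b[w\cdot x]_+]=\varphi(0)w_aw_b$. Hence $\inner{N,XY}=\varphi(0)\sum_iu_i\cdot F(w_i)$. The map $F$ is even, and $DF(\theta)$ is linear in $\theta$ with $\op{DF(\theta)}\le|\theta|$. So Theorem \ref{thm:key} applies with $M_i=2$, and yields $\inner{N,XY}^2\le C_\alpha r^{1+\alpha}\norm{N}^2$. The error assumption implies that the projection of $XY$ on $N$ has squared norm at least $\eta n^3$, that is, $\inner{N,XY}^2\ge\eta n^3\norm{N}^2$. This proves the lower bound.

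For the converse, $g(s,t)=|s+t|-|s-t|$ uses four neurons. For independent standard Gaussians $s,t$ we have $\E g=0$, $\E[st\,g]=2/\sqrt\pi$ and $\E g^2=4-8/\pi$. So a multiple of $g$ approximates $st$ with squared error $1-\frac1{\pi-2}<\frac18$. Use it for each product $X_{ij}Y_{jk}$. Within each entry of $XY$, the $n$ errors are independent and have mean zero, so their squared norms add.
\end{proof}

In contrast, let $\sigma$ have a bounded continuous second derivative with $\sigma''(0)\ne0$, as GELU and softplus do. Then
\[
st=\lim_{\tau\to0}\frac{\sigma(\tau(s+t))+\sigma(-\tau(s+t))-\sigma(\tau(s-t))-\sigma(-\tau(s-t))}{4\tau^2\sigma''(0)},
\]
and the limit holds in $L^2$ when $s,t$ are linear forms in $x$. A bias-free layer of $\sigma$-neurons can therefore run any bilinear algorithm to any accuracy, with four neurons per multiplication. Already Strassen's algorithm \cite{Strassen} gives width $O(n^{2.81})$. We do not know whether Theorem \ref{thm:mm} holds for ReLU networks with biases.

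\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{thm:key}}\label{app:key}

Fix an even integer $m\ge20/\alpha$, and let $p=(m+4)/2$. In this appendix, $\lesssim$ hides constants that depend only on $\alpha$. Let $n=2r$, and let $\Theta=(\theta_1,\dots,\theta_n)$ list the points $\pm w_i$. Both copies of $w_i$ inherit $u_i$ and $M_i$. Since $F$ is even, the two hypotheses hold for all points of $\Theta$, and it suffices to bound $\sum_{i\le n}u_i\cdot F(\theta_i)$.

\paragraph{A Fourier bound.}
Let $\hat\mu(\xi)=\sum_{j\le n}u_je^{\mathrm i\theta_j\cdot\xi}$, and let $A_k=|\sum_{i\le r}u_i\otimes w_i^{\otimes k}|^2$. Then $\norm{N}^2=\sum_kc_k^2A_k$. Since the $\theta_i$ are unit vectors,
\[
\E_x|\hat\mu(sx)|^2=\sum_{i,j\le n}(u_i\cdot u_j)\,e^{-s^2+s^2\theta_i\cdot\theta_j}=4\sum_{k\text{ even}}\frac{e^{-s^2}s^{2k}}{k!}A_k .
\]
For $k\ge2$ we have $\int_0^\infty e^{-s^2}s^{2k-4}\,ds/k!=\Gamma(k-\frac32)/(2\,k!)=O(k^{-5/2})$. Comparing with \eqref{eq:coef}, and treating $k=0$ directly, gives
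\begin{equation}\label{eq:fourier}
\int_0^\infty\E_x|\hat\mu(sx)|^2\,(1+s^2)^{-2}\,ds\le C\norm{N}^2 .
\end{equation}

Let $\Pi\in\reals^{m\times d}$ and $z\in\reals^d$ have independent standard Gaussian entries. Writing $\xi=(\xi',\xi'')\in\reals^m\times\reals$, define
\[
I(\Pi,z)=\int_{\reals^{m+1}}|\hat\mu(\Pi^\top\xi'+\xi''z)|^2\,(1+|\xi|^2)^{-p}\,d\xi .
\]
The vector $\Pi^\top\xi'+\xi''z$ has the law of $|\xi|x$, and $s^m(1+s^2)^{-p}\le(1+s^2)^{-2}$. So polar coordinates and \eqref{eq:fourier} give $\E I\lesssim\norm{N}^2$.

For smooth compactly supported $G:\reals^{m+1}\to\reals^q$, let $\norm{G}_{H^p}^2$ be the sum of the squared Lebesgue $L^2$ norms of its derivatives of order at most $p$. Fourier inversion and Cauchy--Schwarz give
\begin{equation}\label{eq:pair}
\Big|\sum_{i\le n}u_i\cdot G(\Pi\theta_i,z\cdot\theta_i)\Big|\lesssim\norm{G}_{H^p}\,I(\Pi,z)^{1/2}.
\end{equation}

\paragraph{Choosing the projection.}
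Let $\Delta=n^{2/m}$. For a unit vector $v$, considering the $m$ coordinates of $\Pi v$ separately gives $\Pr(|\Pi v|<1/\Delta)\le\Delta^{-m}=n^{-2}$. There are fewer than $n^2/2$ pairs of points. By a union bound and Markov's inequality, we can fix $\Pi$ so that
\begin{equation}\label{eq:proj}
|\theta_i-\theta_j|\le\Delta\,|\Pi\theta_i-\Pi\theta_j|\ \text{ for all }i,j,\qquad \E_zI(\Pi,z)\lesssim\norm{N}^2 .
\end{equation}

The vector $z$ stays random, and will be used to reproduce linear maps exactly. Let $\tau=\sqrt{2\log(12n^2)}$, and let $E$ be the event that $|z\cdot(\theta_i-\theta_j)|\le\tau|\theta_i-\theta_j|$ for all $i,j$. Then $\Pr(E^c)\le1/12$. For unit $v$, Cauchy--Schwarz gives $\E[(z\cdot v)^2\one_{E^c}]\le\sqrt{3/12}=1/2$. Thus all eigenvalues of $V=\E[zz^\top\one_E]$ are at least $1/2$, and $\tilde z=V^{-1}z\one_E$ satisfies
\begin{equation}\label{eq:ztilde}
\E[\tilde zz^\top]=\mathrm{Id},\qquad \E[\tilde z\tilde z^\top]=V^{-1}\preceq2\,\mathrm{Id}.
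\end{equation}

\paragraph{Decomposing $F$ into bumps.}
Fix a smooth $\psi$ supported in $(-1,1)^m$ with $\sum_{Q\in\mathbb Z^m}\psi(y-Q)=1$. For $j\ge0$ let $\psi_{j,Q}(y)=\psi(2^jy-Q)$. If $\psi_{j,Q}(\Pi\theta_i)\ne0$ for some $i$, choose one such index and call it $i(j,Q)$. The other $Q$ are omitted from all sums. Let $P_i(\theta)=F(\theta_i)+DF(\theta_i)(\theta-\theta_i)$, and define on $\Theta$
\[
F_j(\theta)=\sum_Q\psi_{j,Q}(\Pi\theta)\,P_{i(j,Q)}(\theta).
\]
By \eqref{eq:proj}, any two points of $\Theta$ at which $\psi_{j,Q}\circ\Pi$ is nonzero are within $2\sqrt m\Delta2^{-j}$ of each other. Hence $F_j=F$ on $\Theta$ for all large $j$. So on $\Theta$, the function $F$ is the sum of $F_0$ and finitely many differences
\[
F_j-F_{j-1}=\sum_{Q,Q'}\big((\psi_{j,Q}\,\psi_{j-1,Q'})\circ\Pi\big)\,\big(P_{i(j,Q)}-P_{i(j-1,Q')}\big).
\]
We keep only the summands whose first factor is nonzero somewhere on $\Theta$, and call them the \emph{terms of level $j$}. The terms of level $0$ are the summands of $F_0$.

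Fix a level $j$, and set $\ell=2^{-j}$ and $\lambda=6\sqrt m\Delta\ell$. Each term has the form
\[
\Psi(\Pi\theta)\,\big(a+L(\theta-\theta_i)\big),\qquad i=i(j,Q).
\]
Here $\Psi$ is supported in a cube of side $2\ell$, and its derivatives of order $l\le p$ are $\lesssim\ell^{-l}$. All points of $\Theta$ with $\Psi(\Pi\theta)\neq0$ are within $\lambda$ of $\theta_i$, and so is $\theta_{i'}$ for $i'=i(j-1,Q')$. Put $M=M_i+M_{i'}$ if $j\ge1$, and $M=M_i$ if $j=0$. Then
\[
|a|\le M\lambda^{3/2+\alpha},\qquad \op{L}\le M\lambda^{1/2+\alpha}.
\]
For $j\ge1$ this follows from the second hypothesis, since $a=F(\theta_i)-P_{i'}(\theta_i)$ and $L=DF(\theta_i)-DF(\theta_{i'})$. For $j=0$ it follows from the first hypothesis and $\lambda\ge1$.

Let $\nu\ge1$ be the number of points of $\Theta$ with $\Psi(\Pi\theta)\ne0$. Compose $L$ with the orthogonal projection on the span of the corresponding vectors $\theta-\theta_i$. This does not change the term on $\Theta$, and makes the rank of $L$ at most $\min\{q,\nu\}$. Its Frobenius norm then satisfies
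\begin{equation}\label{eq:frob}
|L|^2\le\min\{q,\nu\}\,M^2\lambda^{1+2\alpha}.
\end{equation}
At a given level, each point of $\reals^m$ lies in boundedly many of the supports, and each index serves as $i$ or $i'$ in boundedly many terms. Hence $\sum\nu\lesssim n$ and $\sum M^2\lesssim\sum_iM_i^2$, where the sums on the left are over the terms of that level. Therefore
\begin{equation}\label{eq:count}
\sum_{\text{terms of level }j}\min\{q,\nu\}\,M^2\lesssim\mathcal M .
\end{equation}

\paragraph{Bounding each level.}
Fix a smooth compactly supported $\chi:\reals\to\reals$ that equals $1$ on $[-1,1]$. To a term as above we associate the random function
\[
G(y,t)=\Psi(y)\,\chi\Big(\frac{t-z\cdot\theta_i}{\tau\lambda}\Big)\Big(\frac{\one_E}{\Pr(E)}\,a+(t-z\cdot\theta_i)\,L\tilde z\Big).
\]
Outside $E$ it is zero. On $E$, the factor $\chi$ equals $1$ at $t=z\cdot\theta$ whenever $\theta\in\Theta$ and $\Psi(\Pi\theta)\ne0$. So by \eqref{eq:ztilde},
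\[
\E_z\,G(\Pi\theta,z\cdot\theta)=\Psi(\Pi\theta)\big(a+L(\theta-\theta_i)\big)\qquad\text{for all }\theta\in\Theta .
\]
The support of $G$ has volume $\lesssim\ell^m\tau\lambda$. Since $\ell\le\min\{1,\tau\lambda\}$, its derivatives of order at most $p$ are $\lesssim\ell^{-p}(|a|+\tau\lambda|L\tilde z|)$. Using $m-2p=-4$, together with \eqref{eq:ztilde} and \eqref{eq:frob},
\[
\E_z\norm{G}_{H^p}^2\lesssim\ell^{-4}\tau^3\lambda^{4+2\alpha}\min\{q,\nu\}M^2\lesssim\tau^3\Delta^5\ell^{2\alpha}\min\{q,\nu\}M^2 .
\]
Let $G_j$ be the sum of these functions over the terms of level $j$. Their supports have bounded overlap, so \eqref{eq:count} gives $\E_z\norm{G_j}_{H^p}^2\lesssim\tau^3\Delta^52^{-2\alpha j}\mathcal M$. By \eqref{eq:pair}, \eqref{eq:proj} and Cauchy--Schwarz,
\[
\Big|\sum_{i\le n}u_i\cdot F(\theta_i)\Big|\le\sum_j\E_z\Big|\sum_{i\le n}u_i\cdot G_j(\Pi\theta_i,z\cdot\theta_i)\Big|\lesssim(\tau^3\Delta^5\mathcal M)^{1/2}\,\norm{N}\sum_{j\ge0}2^{-\alpha j}.
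\]
Finally, $\tau^3\Delta^5\le\tau^3n^{\alpha/2}\lesssim r^\alpha$, which proves the theorem.\qed

\section{Proofs from Section \ref{sec:limits}}

\subsection{The Constructions}\label{app:upper}

By rotation, assume that $w^*$ is the first coordinate vector, and write $x=(x_1,y)$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:stair}]
Let $K\ge0$ be the largest even integer with $2K-3<\beta$. It suffices to approximate $\frac12x_1+\sum_{k\le K,\ k\text{ even}}c_kh_k(x_1)$ with error $o(1)$. The function $x_1=\rho^{-1}((\rho x_1+x_2)-x_2)$ is computed exactly by four neurons of alignment at most $\rho$. It remains to approximate $x_1^j$ for each even $j\le K$.

Choose $\eta>0$ with $(1+\eta)(2K-3)<\beta$, and let $\tau=\rho^{1+\eta}$. For $v\sim N(0,\frac1{d-1}\mathrm{Id}_{d-1})$ define
\[
S_{j,v}(x)=\tau^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\,[\,l\tau x_1+v\cdot y\,]_+ .
\]
Given $x$, the variable $v\cdot y$ is a centered Gaussian with standard deviation $R=|y|/\sqrt{d-1}$. As $d\to\infty$, $R$ tends to $1$ in probability, and its moments of any fixed positive or negative order are eventually bounded.

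For $j=0$ we have $\E_vS_{0,v}=\varphi(0)R\to\varphi(0)$ in $L^2$, and $\E_v\norm{S_{0,v}}^2=\frac12$. Now let $j\ge2$. The function $s\mapsto\E_v[sx_1+v\cdot y]_+$ has second derivative $x_1^2R^{-1}\varphi(sx_1/R)$. By the mean value theorem for finite differences, for some $\zeta=\zeta(x)\in[0,j]$,
\[
\E_vS_{j,v}(x)=x_1^jR^{1-j}\varphi^{(j-2)}(\zeta\tau x_1/R).
\]
This tends to $\varphi^{(j-2)}(0)x_1^j$ in probability, and hence in $L^2$, because its fourth moments are bounded. Since $j$ is even, $\varphi^{(j-2)}(0)\ne0$.

Differences of order $j\ge2$ annihilate affine functions. So $S_{j,v}(x)=0$ unless $|v\cdot y|\le j\tau|x_1|$, an event of probability at most $j\tau|x_1|/R$ over $v$. On this event $|S_{j,v}(x)|\le C_j\tau^{1-j}|x_1|$. Thus $\E_v\norm{S_{j,v}}^2\le C_j\tau^{3-2j}$ for large $d$.

Average each $S_{j,v}$ over $m=\lfloor(r-4)/(K+1)^2\rfloor$ independent copies of $v$. This uses at most $r$ neurons in total. Each average has expected squared distance $O((1+\tau^{3-2K})/m)=o(1)$ from its mean. All the neurons have alignment at most $\rho$ unless some copy has $|v|<K\rho^\eta$. By the Chernoff bound for the chi-squared distribution, this has probability at most $m(\sqrt e\,K\rho^\eta)^{d-1}$, which tends to $0$ since $m$ is polynomial in $1/\rho$. By Markov's inequality, some realization has both the required alignment and error $o(1)$.
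\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:biasupper}]
Let $\tau=\rho/K$. For every $j\le K$,
\begin{equation}\label{eq:ridge}
x_1^j=\frac1{j!\,\tau^j}\sum_{l=0}^j(-1)^{j-l}\binom jl(l\tau x_1+x_2)^j .
\end{equation}
Hence $\sum_{k\le K}c_kh_k(x_1)=\sum_{l=0}^Kg_l(l\tau x_1+x_2)$, where the $g_l$ are polynomials of degree at most $K$ with coefficients $O_K(\rho^{-K})$. Replace each $g_l$ by its piecewise linear interpolant at $M$ equally spaced points of $[-\log M,\log M]$, continued linearly outside. This takes at most $M+2$ neurons of alignment at most $\rho$. The $L^2$ error is $O_K(\rho^{-K}M^{-2}(\log M)^{K+2})$, since the Gaussian tail beyond $\log M$ is smaller than any power of $1/M$. Taking $M=\lfloor\rho^{-\beta}/(K+1)\rfloor-2$ makes this error tend to $0$.
\end{proof}

\subsection{Proof of Inequality \eqref{eq:bias}}\label{app:bias}

Here $\lesssim$ hides universal constants. Let $\theta_i=(w_i,b_i)$ and $\mathcal K=\{w:|w|\le1,\ |w\cdot w^*|\le\rho\}$. We use the following fact: if $Z$ is Gaussian with any mean (possibly constant), then
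\begin{equation}\label{eq:anti}
\Pr(|Z|\le s)\lesssim s/\sqrt{\E Z^2}.
\end{equation}
To see this, scale so that $\E Z^2=1$. Either the standard deviation or the absolute mean is at least $1/\sqrt2$, and in both cases the law of $Z$ has bounded density on $[-\frac14,\frac14]$.

\begin{lemma}\label{lem:bias}
Let $B\ge2$. Let $F(w,b)$ be a $C^2$ function with $F(-w,-b)=F(w,b)$ that vanishes for $|b|\ge B-1$. Suppose that $F$ and its first two derivatives have norm at most $e^{-b^2/4}$ on $\mathcal K\times\reals$. Then $|\sum_iu_iF(\theta_i)|\lesssim r^8B^3\norm{N}$.
\end{lemma}

\begin{proof}
Join $i$ and $j$ when $\min_\pm|\theta_i\pm\theta_j|<\ell$, and call the connected components \emph{$\ell$-clusters}. Let $\ell_0=1/(4r^2B)$. Negating $\theta_i$ changes its neuron by an affine function and does not change $F(\theta_i)$. So we may write $N$ as an affine function plus $\sum_iu_i[\theta_i\cdot(x,1)]_+$, where the members of each $\ell_0$-cluster are within $r\ell_0\le1/8$ of one of them. Inside a cluster the minimum above is then attained by the difference. Hence for $\ell\le\ell_0$ every $\ell$-cluster has diameter at most $r\ell$.

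We only consider clusters contained in an $\ell_0$-cluster that has a member with $|b_i|<B-1$, since $F$ vanishes on the others. On such a cluster $|b_i|\le B$, and $e^{-b^2/4}$ varies by a bounded factor.

\emph{The total weight of a cluster.}
For an $\ell$-cluster $S$ with $\ell\le\ell_0$, choose a member $\theta_S=(v,b_S)$. Put $\kappa_j=w_j\cdot v$, $m_S=\sum_{i\in S}u_i\theta_i$ and $z_S=\sum_{i\in S}u_i\kappa_i$. We claim that
\begin{equation}\label{eq:cluster}
|z_S|\lesssim X,\qquad |m_S-z_S\theta_S|\lesssim r^2\ell X,\qquad\text{where } X=r^{7/2}(B/\ell)^{3/2}e^{b_S^2/4}\norm{N}.
\end{equation}
Write $x=y+tv$ with $y\perp v$. As a function of $t$, the second derivative of $N$ is $\sum_{j:\kappa_j\ne0}u_j|\kappa_j|\delta_{t_j}$, where $t_j=-\theta_j\cdot(y,1)/\kappa_j$. For $i\in S$ we have $1-(r\ell)^2/2\le\kappa_i\le1$. Each of the following events has probability at least $7/8$ over $y$.
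\begin{enumerate}
\item $\int N(y+tv)^2\varphi(t)\,dt\le8\norm{N}^2$. This is Markov's inequality.
\item $|t_i+b_S|\le32r^2\ell$ for all $i\in S$. Indeed,
\begin{equation}\label{eq:kink}
\kappa_i(t_i+b_S)=-(\theta_i-\kappa_i\theta_S)\cdot(y,1),
\end{equation}
and $|\theta_i-\kappa_i\theta_S|\le2r\ell$. So $\E|t_i+b_S|\le4r\ell$, and we apply Markov's inequality and a union bound.
\item $|t_i-t_j|\ge s:=c\ell/(r^2B)$ for all $i\in S$ and all $j\notin S$ with $\kappa_j\ne0$. Indeed, with $\lambda=\kappa_j/\kappa_i$ we have $|t_i-t_j|\ge|(\theta_j-\lambda\theta_i)\cdot(y,1)|$. Since $w_j-\lambda w_i\perp v$, this Gaussian variable has second moment $\eta^2$, where $\eta=|\theta_j-\lambda\theta_i|$. As $\big||\lambda|-1\big|\le\eta$, we get $\ell\le|\theta_j-\operatorname{sign}(\lambda)\theta_i|\le\eta(1+|\theta_i|)\le2B\eta$. Now apply \eqref{eq:anti} and a union bound.
\end{enumerate}
Fix $y$ in all three events. Let $\chi$ be a smooth function that equals $1$ at the points $t_i$, $i\in S$, is supported within $s/2$ of them, and has $|\chi^{(l)}|\lesssim s^{-l}$ for $l\le2$. Its support has length at most $rs$, and $\varphi(t)\gtrsim e^{-b_S^2/2}$ there. For $g(t)=\chi(t)$ and for $g(t)=(t+b_S)\chi(t)$,
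\[
\Big|\sum_{i\in S}u_i\kappa_ig(t_i)\Big|=\Big|\int N(y+tv)g''(t)\,dt\Big|\lesssim e^{b_S^2/4}\norm{N}\Big(\int g''(t)^2dt\Big)^{1/2}.
\]
For the first choice the last factor is $\lesssim r^{1/2}s^{-3/2}$, which gives $|z_S|\lesssim X$. For the second it is $\lesssim r^2\ell\cdot r^{1/2}s^{-3/2}$. By \eqref{eq:kink}, this gives $|(m_S-z_S\theta_S)\cdot(y,1)|\lesssim r^2\ell X$ with probability at least $5/8$. The $w$-part of $m_S-z_S\theta_S$ is orthogonal to $v$, so this Gaussian variable has second moment $|m_S-z_S\theta_S|^2$. Now \eqref{eq:anti} proves \eqref{eq:cluster}.

\emph{Summing over scales.}
For $\theta=(w,b)$ let $\Gamma(\theta)=\nabla F(\theta)+\big(F(\theta)-\nabla F(\theta)\cdot\theta\big)(w,0)$. When $|w|=|w'|=1$,
\[
F(\theta')-\Gamma(\theta)\cdot\theta'=\big[F(\theta')-F(\theta)-\nabla F(\theta)\cdot(\theta'-\theta)\big]+\tfrac12\big(F(\theta)-\nabla F(\theta)\cdot\theta\big)|w-w'|^2 .
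\]
In particular $\Gamma(\theta)\cdot\theta=F(\theta)$. For two members $\theta,\theta'$ of one $\ell_0$-cluster, and $\omega=Be^{-b^2/4}$, convexity of $\mathcal K$ gives
\[
|\Gamma(\theta)|\lesssim\omega,\qquad|\Gamma(\theta)-\Gamma(\theta')|\lesssim\omega|\theta-\theta'|,\qquad|F(\theta')-\Gamma(\theta)\cdot\theta'|\lesssim\omega|\theta-\theta'|^2 .
\]
Let $\ell_j=2^{-j}\ell_0$, and let $Z_j=\sum_Sm_S\cdot\Gamma(\theta_S)$, summed over the $\ell_j$-clusters. For large $j$ each cluster consists of equal points, so $Z_j=\sum_iu_iF(\theta_i)$.

Each summand of $Z_0$ equals $z_SF(\theta_S)+(m_S-z_S\theta_S)\cdot\Gamma(\theta_S)$. By \eqref{eq:cluster} it is $O(r^{13/2}B^3\norm{N})$. For $j\ge1$, an $\ell_j$-cluster $S$ inside the $\ell_{j-1}$-cluster $S'$ contributes to $Z_j-Z_{j-1}$ the amount
\[
m_S\cdot\big(\Gamma(\theta_S)-\Gamma(\theta_{S'})\big)=(m_S-z_S\theta_S)\cdot\big(\Gamma(\theta_S)-\Gamma(\theta_{S'})\big)+z_S\big(F(\theta_S)-\Gamma(\theta_{S'})\cdot\theta_S\big).
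\]
Since $|\theta_S-\theta_{S'}|\le2r\ell_j$, this is $O(r^{13/2}B^{5/2}\ell_j^{1/2}\norm{N})$. There are at most $r$ clusters at each scale, and summing over $j$ proves the lemma.
\end{proof}

We now deduce \eqref{eq:bias}. Integrating by parts twice gives $\inner{N,h_k(w^*\cdot x)}=\sum_iu_iF(\theta_i)$, where
\[
F(w,b)=\frac{\varphi(b)\,h_{k-2}(-b)}{\sqrt{k(k-1)}}\,(w\cdot w^*)^k .
\]
This function satisfies $F(-w,-b)=F(w,b)$. Recall the identities $(\varphi h_l)'=-\sqrt{l+1}\,\varphi h_{l+1}$ and $bh_l=\sqrt{l+1}\,h_{l+1}+\sqrt l\,h_{l-1}$, and Cram\'er's inequality $|h_l(b)|\lesssim e^{b^2/4}$. Together they show that on $\mathcal K\times\reals$, the function $F$ and its first two derivatives are
\[
O\big(k^{9/2}\rho^{k-2}(1+|b|)^{-5}e^{-b^2/4}\big).
\]
Take a partition of unity $\sum_{n\ge0}\chi_n(b)=1$ by even functions, where $\chi_n$ is supported on $\big||b|-n\big|\le1$ and its first two derivatives are bounded uniformly in $n$. Apply Lemma \ref{lem:bias} to a suitable multiple of $F\chi_n$, with $B=n+2$. Since $\sum_n(n+2)^{3}(n+1)^{-5}<\infty$, inequality \eqref{eq:bias} follows.\qed

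\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

Let $\Lambda_k$ be the orthogonal projection on the closed span of products of a radial function and a spherical harmonic of degree $k$. Set $\kappa=1-\delta^2$ and $T=\sum_k\kappa^k\Lambda_k$. This is a contraction.

The projections on the Hermite components commute with orthogonal transformations, and hence with each $\Lambda_k$. The degree-$n$ Hermite component $f_n$ of $f$ is a polynomial of degree $n$, so $\Lambda_kf_n=0$ for $k>n$. Therefore
\[
\norm{f-Tf}^2\le\sum_n(1-\kappa^n)^2\norm{f_n}^2\le\delta^2\sum_nn\norm{f_n}^2=\delta^2\norm{\nabla f}^2 .
\]

For unit $w$, let $\Phi_k(w)=\inner{h,\Lambda_k[w\cdot x]_+}$. The function $\Lambda_k[w\cdot x]_+$ is $|x|$ times a zonal harmonic with pole $w$. So $\Phi_k$ is a spherical harmonic of degree $k$, and we extend it to a homogeneous harmonic polynomial. Since $\norm{\Lambda_k[w\cdot x]_+}$ does not depend on $w$, Cauchy--Schwarz gives
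\begin{equation}\label{eq:sumsup}
\sum_k\sup_{|w|=1}|\Phi_k(w)|\le\sum_k\norm{\Lambda_kh}\,\norm{\Lambda_k[w\cdot x]_+}\le1 .
\end{equation}
Thus $\sum_k\Phi_k$ is continuous on the closed unit ball and harmonic inside it. On the sphere it equals $\inner{h,[w\cdot x]_+}$, so by the maximum principle it is bounded by $1/W$ on the ball. Since $[t]_+-t/2$ is even, its odd part is the linear function $\Phi_1$. Call its even part $\Phi$. Both parts are bounded by $1/W$ on the ball, and
\[
\inner{h,T[w\cdot x]_+}=\kappa\Phi_1(w)+\Phi(\kappa w).
\]
We take $v\cdot w=\kappa\Phi_1(w)$ and $F(w)=\Phi(\kappa w)$. It remains to bound the first two derivatives of $\Phi$ on the ball of radius $\kappa$.

By Banach's theorem \cite{Banach}, the norm of a symmetric multilinear form on a Euclidean space equals its supremum over equal unit arguments. Hence
\[
\op{D^p\Phi_k(\theta)}\le p!\binom kp|\theta|^{k-p}\sup_{|w|=1}|\Phi_k(w)|.
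\]
Since $\binom kp|\theta|^{k-p}(1-|\theta|)^p\le1$, inequality \eqref{eq:sumsup} gives $\op{D^p\Phi(\theta)}\le p!\,(2/\delta^2)^p$ whenever $|\theta|\le1-\delta^2/2$.

Fix $|\theta|\le\kappa$ and a unit vector $e$, and let $g(t)=\Phi\big(\theta+\frac12\delta^2W^{-1/p}\,t\,e\big)$. On $[-1,1]$ we have $|g|\le1/W$ and $|g^{(p)}|\le p!/W$. The Taylor polynomial of $g$ at $0$, of degree $p-1$, is therefore bounded by $2/W$ on $[-1,1]$. So its coefficients are at most $C_p/W$, and in particular $|g'(0)|,|g''(0)|\le C_p/W$. Undoing the scaling bounds the first two derivatives of $\Phi$ at $\theta$ by $C_p\delta^{-4}W^{-1+2/p}$.\qed

\end{document}
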